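# Recommendation and Anticipation: Temptation as Currency

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose by a mixture of enrichment and temptation, a locally greedy recommender is known to maximize the enrichment they consume. That result assumes users never look past the current round. We ask what a platform can achieve when they do. Tempting content then becomes a means of paying for the consumption of enriching content. For every positive discount factor $\delta$, any policy that avoids harmful items, including the greedy one, can lose an unbounded factor. For patient users, we determine the optimal enrichment of every bounded catalog and show that a linear score selects the right items. Our main theorem gives the leading term of the long-run enrichment lost to impatience. Outside degenerate cases, the loss per round is asymptotic to a multiple of $(1-\delta)^{2/3}$ if the optimal plan uses one type of item, and of $(1-\delta)\ln\frac1{1-\delta}$ if it uses several. We find both constants. The first involves a zero of the Airy function, and the second a ruin exponent.

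## 1 Introduction

People who use a content platform every day learn how it responds to them. Someone who knows that finishing a lecture will bring up a comedy has a reason to finish the lecture, even if she cares only about being entertained.

Anwar, Dhillon and Schoenebeck [1] model the conflict between an item's lasting value, its *enrichment*, and its immediate appeal, its *temptation*. Their user compares the recommendations with a random outside option by a weighted sum of the two, the *choice score*. They prove that the platform should always show the item with the greatest expected enrichment in the current round. Two features of their model drive this conclusion:

1. The user ignores the effect of her choice on later recommendations.
2. An item is therefore useful only if consuming it displaces something worse.

We remove the first feature and find that the second goes with it.

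### 1.1 Anticipation

Tying a pleasure to a chore is an old idea, which Milkman, Minson and Volpp [2] tested as *temptation bundling*. Bird and Frug [3] study a principal who compensates an agent with non-monetary rewards. In recommendation, Haupt, Hadfield-Menell and Podimata [4] and Shirali [5] study users who act strategically to shape what the platform believes about them.

**Our first contribution is to show that anticipation makes harmful content valuable to a platform that cares only about enrichment.** Our user has no more self-control than the user of [1]. She pursues the same choice score, but discounts its future values by $\delta$. The platform knows her tastes and does not see her current outside option.

### 1.2 Paying with Temptation

A platform can link decisions across rounds, as in the review strategies of Radner [6] and the quotas of Jackson and Sonnenschein [7]. Here it must pay in items, each of which can be consumed once and counts in the platform's own objective.

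**Our second contribution is the optimal enrichment of a patient user, for an arbitrary bounded catalog.** It is governed by one budget: in total, the consumed items must be as appealing as the outside options they displace. Our construction adapts [6, 7].

### 1.3 Impatience

The objective of [1] counts all rounds equally, while our user discounts. A reward that is owed to her therefore accrues interest. Yet the platform must owe her something, or it has nothing to withdraw when she refuses an item.

**Our third and main contribution is the exact leading term of the resulting loss.**

The closest results concern dynamic incentives under a common discount factor. Guo and Hörner [8] solve a single-agent problem with two types and no money. For allocation among several agents, Balseiro, Gurkan and Sun [9] and Blanchard and Jaillet [10] bound the loss up to constant factors. It is $\Theta(1-\delta)$ for densities bounded above and below, and typically $\Theta(\sqrt{1-\delta})$ for discrete values [10]. Sugaya and Wolitzky [11] determine its power order in repeated agency. Krasikov, Lamba and Mettral [12] show that a more patient principal distorts allocations permanently, in a model with transfers. We know of no earlier rate for a patient principal without transfers. We obtain the rates and their constants, against all history-dependent randomized menu policies.

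Our method combines promised utility [13] with ideas from queueing. The contrast between power laws and logarithms appears in energy–delay tradeoffs [14, 15], and a cube-root loss appears in dynamic pricing of queues [16]. One of our policies imitates the Airy diffusion of Ferrari and Spohn [17]. Unlike a queue, a promise does not reflect at zero. A user who is owed nothing can never be served again, so our policies must also recover cheaply from low balances.

## 2 Behavioral Model

There is one user, a finite catalog, and $T$ rounds. Item $i$ has enrichment $u_i$, temptation $v_i$ and choice score $c_i=\lambda u_i+(1-\lambda)v_i$. It can be consumed at most once.

Outside options are i.i.d. across rounds. As in the estimation framework of [1], an outside option's choice score $C_t$ is normal and independent of its enrichment. We normalize so that $C_t\sim\mathcal N(0,1)$ and outside enrichment has mean zero. An item with $u_i<0$ is *harmful*. We assume $|u_i|,|c_i|\le B$.

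The platform commits to a policy that the user knows. Each round has two stages.

1. **Recommendation stage.** The platform shows a possibly empty menu of unconsumed items. The menu may depend on past menus, past choices and public coin flips.
2. **Consumption stage.** The user sees her outside option and picks it or a menu item. She maximizes the expected $\delta$-discounted sum of her present and future choice scores, breaking ties arbitrarily.

The case $\delta=0$ is the behavior assumed in [1]. We write $\varepsilon=1-\delta$, and $\mathrm{OPT}$ for the supremum over policies of expected total enrichment.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$h(s)=\mathbb E(s-C_t)^+=s\Phi(s)+\varphi(s),\qquad I(p)=\varphi(\Phi^{-1}(p)).$$
The function $I$ is strictly concave on $[0,1]$, vanishes at both ends, and has derivative $-\Phi^{-1}$.

**The balance.** Let $Y_t$ indicate that an item is consumed in round $t$, and call that item $i_t$. The user's *surplus* in the round is $Y_t(c_{i_t}-C_t)$. Her *balance* $W_t$ is her optimal expected discounted surplus from round $t$ on, evaluated after the menu is shown and before $C_t$ is drawn. She can always refuse, so $W_t\ge0$. Also $W_{T+1}=0$, and $W_t\le h(B)/\varepsilon$ if $\varepsilon>0$.

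## 3 Recommender Design

Let $x_i$ stand for the probability that item $i$ is consumed, and consider the convex program
$$R=\max\Big\{\sum_i u_ix_i\ :\ 0\le x_i\le1,\quad p:=\tfrac1T\sum_i x_i\le1,\quad \sum_i c_ix_i+T\,I(p)\ge0\Big\}.$$
The last constraint is the budget, since $-T\,I(p)$ is the expected total score of the outside options below the $p$-quantile.

**Theorem 1.** *For every $\delta\in[0,1]$, $\mathrm{OPT}\le R$. For every $\eta>0$ there is $H=H(B,\eta)$ such that, for every catalog,*
$$\mathrm{OPT}\ge R-\eta T\qquad\text{whenever } T\ge H\text{ and }\varepsilon\le1/H.$$
*Let $\gamma\ge0$ be a Lagrange multiplier of the budget. If $\gamma=0$, then $R$ is the largest total enrichment of at most $T$ items. If $\gamma>0$, an optimal solution has $0<p<1$. It includes every item whose score $u_i+\gamma c_i$ exceeds $\gamma\Phi^{-1}(p)$, and no item whose score is smaller.*

*Proof sketch.* The user's total undiscounted surplus is a nonnegative combination of her balances, which gives the budget. Conversely, the platform divides the selected items into blocks of nearly equal appeal and requires her to finish each block on time. She does so in the rounds with the worst outside options. Appendix A has the full proof. ∎

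**Remark.** Any positive amount of foresight can make harmful items essential. Fix $\delta>0$, $d>0$ and an even $T$. Take $T/2$ items with $(u,c)=(1,-d)$ and $T/2$ with $(u,c)=(-\frac12,d/\delta)$. In each odd round, show a fresh item of the first kind. In the next round, show a fresh item of the second kind if the first was consumed, and nothing otherwise.

The user accepts the first item when $C_t<-d+\delta h(d/\delta)$. This has probability at least $\frac12$, so $\mathrm{OPT}\ge T/8$. For a policy that never shows harmful items, Theorem 1 and the standard bound $I(p)/p\le\sqrt{2\ln(1/p)}$ limit enrichment to $Te^{-d^2/2}$. The locally greedy policy is one of these, since it prefers an empty menu to a harmful item.

## 4 The Cost of Impatience

### 4.1 Regular Catalogs

Fix finitely many item *types*, with $\lfloor\nu_iT\rfloor$ items of type $i$, where $\nu_i>0$. Per round, the program becomes
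$$r=\max\Big\{\sum_iu_ix_i\ :\ 0\le x_i\le\nu_i,\quad \sum_ix_i\le1,\quad \beta(x):=\sum_ic_ix_i+I\Big(\sum_ix_i\Big)\ge0\Big\}.$$
Let $x^*$ be optimal with multiplier $\gamma>0$, so that appeal is scarce. Put
$$p=\sum_ix_i^*,\qquad s^*=\Phi^{-1}(p),\qquad f=\varphi(s^*),\qquad \rho_i=u_i+\gamma(c_i-s^*).$$
The budget is tight, so the mean choice score under $x^*$ is $\bar c=-f/p<0$.

Call type $i$ *eligible* if $\rho_i\ge0$ and *marginal* if $\rho_i=0$. The catalog is *regular* if $\gamma>0$ and two nondegeneracy conditions hold:

1. There is a marginal type, and every marginal type has $u_i\ne0$ and $0<x_i^*<\nu_i$.
2. If several types are eligible, none of them has $c_i=\bar c$.

In a regular catalog, the eligible types are exactly those that $x^*$ uses.

### 4.2 Two Laws

Let $\Lambda(\varepsilon)$ be the upper or the lower limit of $r-\mathrm{OPT}/T$ as $T\to\infty$. The theorem holds for both.

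**Theorem 2.** *Fix a regular catalog and let $\varepsilon\to0$.*

*(a) If one type $(u,c)$ is eligible, then*
$$\Lambda(\varepsilon)\sim\alpha\,u\left(\frac{p^2(1-p)^2}{2f\,(s^*-c)}\right)^{1/3}\varepsilon^{2/3},$$
*where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.*

*(b) If several types are eligible, and $\underline c$ is their lowest choice score, then*
$$\Lambda(\varepsilon)\sim\frac\gamma\theta\,\varepsilon\ln\frac1\varepsilon,$$
*where $\theta$ is the unique positive solution of*
$$e^{\theta h(s^*)}\big(1-p+p\,e^{-\theta(s^*-\underline c)}\big)=1.$$

*Proof sketch.* The balance is a controlled random walk that must stay nonnegative. Holding it at height $w$ costs $\gamma\varepsilon w$ per round.

With one type, the platform can steer only by distorting the probability of consumption. Confining the walk to height $w$ then costs order $w^{-2}$, and the best tradeoff is the ground state of $-d^2/dz^2+z$ on the half-line.

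With several types, the platform steers for free by choosing which type to show. It needs only a buffer against runs of refusals, which exhaust a balance $w$ with probability about $e^{-\theta w}$. Appendix B has the full proof. ∎

Both constants are approached by policies of the following form.

> **Algorithm 1: Ledger recommendation**
>
> 1. Reserve $M=\lceil1/\varepsilon\rceil$ items and choose an initial balance $W$.
> 2. In each round, choose one item $i$ to show and a cutoff $s$. Observe $Y$ and set $W\leftarrow\big(W-h(s)+Y(s-c_i)\big)/\delta$. An empty menu corresponds to $s=-\infty$.
> 3. Stop when $M$ rounds remain or the required item is out of stock.
> 4. With probability $W/\bar w$, show the reserved items one per round, regardless of the user's choices. Here $\bar w$ is her discounted surplus from that sequence. Show nothing else.

## 5 Evidence from Two Examples

Let $b=\sqrt{2/\pi}$, and let every $\nu_i=1$. Catalog I has the single type $(u,c)=(1,-b)$. Catalog II has the types $(3,-3b)$ and $(-1,b)$, whose average is the type in Catalog I. Both catalogs have $s^*=0$, $\gamma=1/b$ and $r=\frac12$. For Catalog II, $x^*=(\frac14,\frac14)$, and $z=e^{-\theta b/2}\approx0.5087$ solves $1+z^6=2z$.

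The entries below are computed from the formulas. We ran no simulations.

| Per round | Catalog I | Catalog II |
|---|---|---|
| Optimal enrichment, myopic user | $0.21$ | $0.025$ |
| Optimal enrichment, patient user, no harmful items | $0.5$ | below $0.07$ |
| Optimal enrichment, patient user | $0.5$ | $0.5$ |
| Leading loss from impatience | $1.08\,\varepsilon^{2/3}$ | $0.74\,\varepsilon\ln(1/\varepsilon)$ |

Half of the items consumed from Catalog II are harmful. Even so, it yields more long-run enrichment than Catalog I for every sufficiently small $\varepsilon>0$.

## 6 Recommendation Design Philosophy

A harmful item is worth showing when its appeal, valued at the exchange rate $\gamma$, pays for its harm and for the round it occupies. Variety in temptation has a further value, because it lets the platform settle its debts quickly.

Clicks also change their meaning. By identity (3) in Appendix B, every nearly optimal policy for a regular catalog keeps the probability of consumption close to $p$ in most rounds, whichever item it shows. Click rates then say little about an item's appeal. The same identity shows that the user's average surplus in choice score tends to zero. The gains go to the self that values enrichment.

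A ledger could serve other objectives equally well, and ours occasionally suspend recommendations for a long time. These are reasons to offer such a scheme only to users who ask for it.

## 7 Conclusion and Future Work

For a user who looks ahead, maximizing enrichment is a budgeting problem, and the cost of impatience depends on whether the optimal plan uses one type of item or several.

Our results assume commitment, known parameters and normal outside options. Theorem 2 takes $T\to\infty$ before $\delta\to1$, and it does not cover slack budgets or degenerate ties. Natural next steps are to handle an unknown discount factor and to measure how far ahead real users look.

## A Proof of Theorem 1

Let $N_i$ be the expected consumption of item $i$, or of type $i$ in Appendix B.

**Lemma 1.** *Under any policy there are cutoffs $s_t\in[-\infty,\infty)$, determined before $C_t$ is drawn, such that almost surely $Y_t=\mathbf 1\{C_t<s_t\}$ and*
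$$\delta\,\mathbb E[W_{t+1}\mid\text{rounds }1,\dots,t]=W_t-h(s_t)+Y_t(s_t-c_{i_t}).\tag{1}$$
*Expected enrichment equals $\sum_iu_iN_i$, and*
$$\sum_ic_iN_i+\mathbb E\sum_t\varphi(s_t)=\delta\,\mathbb EW_1+\varepsilon\sum_t\mathbb EW_t.\tag{2}$$

*Proof.* Outside options are independent across rounds, so continuation values depend only on the public history. Let $w_j$ be the expected next balance after choice $j$, with $j=o$ for the outside option. The user compares $c_j-C_t+\delta w_j$ with $\delta w_o$.

Let $s_t$ be the maximum of $c_j+\delta w_j-\delta w_o$ over the menu. She takes a maximizer if $C_t<s_t$ and refuses if $C_t>s_t$. Hence $W_t=\delta w_o+h(s_t)$, and her choice $j$ satisfies $\delta w_j=\delta w_o+Y_t(s_t-c_{i_t})$. This gives (1).

Since $Y_t$ is independent of the outside enrichment in round $t$, outside options contribute zero in expectation. For (2), take expectations in (1), use $h(s)-s\Phi(s)=\varphi(s)$, and sum over $t$. ∎

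**Upper bound.** The right side of (2) is nonnegative. Since $\varphi(s_t)=I(\Phi(s_t))$, Jensen's inequality gives $\mathbb E\sum_t\varphi(s_t)\le T\,I(\sum_iN_i/T)$. Thus $(N_i)$ is feasible, and $\mathrm{OPT}\le R$.

**Structure.** Small positive $x$ satisfy the budget strictly, because $I'(0+)=\infty$. So a multiplier $\gamma$ exists, and an optimal $x$ maximizes $\sum_i(u_i+\gamma c_i)x_i+\gamma T I(p)$ under the other constraints. The claim for $\gamma=0$ follows. For $\gamma>0$, the infinite slopes of $I$ force $0<p<1$. The derivative in $x_i$ is then $u_i+\gamma c_i-\gamma\Phi^{-1}(p)$, which gives the threshold rule.

**Lower bound.** Let $\eta$ be small. It suffices to lose $O(B\eta T)$. All constants below depend only on $B$ and $\eta$.

*Items.* After fixing $\sum x_i$ and $\sum c_ix_i$, we may take an optimal $x$ with at most two fractional coordinates. Dropping these leaves a set $S$ with enrichment at least $R-2B$. Now write $p=|S|/T$. If $p\le\eta$, showing nothing suffices.

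Otherwise, let $\bar c$ be the mean score of $S$ and let $q=(1-\eta)p$. The budget gives $\bar c+I(p)/p\ge-o(1)$ uniformly as $T\to\infty$. The function $I(p)/p$ is continuous and strictly decreasing on $(0,1]$. Hence, for large $T$,
$$q\bar c+I(q)\ge\eta_1>0.$$
Order $S$ so that all partial sums of $c_i-\bar c$ lie in $[-2B,2B]$, by always appending a term whose sign opposes the current sum.

*Blocks.* A block has $m$ rounds and the next $j=\lfloor qm\rfloor$ items, shown in order, each until consumed. The user *passes* if she consumes all $j$.

Suppose she accepts an offered item when $C_t<\Phi^{-1}(q)$, and also when refusing would make passing impossible. Then she always passes. Her consumption differs from $\mathbf 1\{C_t<\Phi^{-1}(q)\}$ in $|\mathrm{Bin}(m,q)-j|$ rounds, which is $O(\sqrt m)$ in expectation. By Cauchy–Schwarz, her expected undiscounted surplus is at least $m\eta_1-O(m^{3/4})$. Fix $m$ so that this is nonnegative and $j\ge(1-2\eta)pm$.

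*Epochs.* An epoch has $G^2$ blocks followed by $G$ prize rounds. The prize rounds show the next $G$ items, one per round. After a failed block, nothing is shown for the rest of the epoch. Epochs have fixed, disjoint sets of rounds and items, so the user optimizes each separately.

Consider a round in which she can still pass but refusing would make this impossible. Refusing yields at most $mh(B)$ from the epoch. Alternatively, she can accept throughout the block and then use the strategy above. At $\delta=1$, this yields at least $Gh(-B)-Bm-C_t$. For $\delta$ close enough to 1, given $G$, this bound falls by at most 1. So the epoch fails with probability at most
$$mG^2\Big[1-\Phi\big(Gh(-B)-Bm-mh(B)-1\big)\Big].$$
Fix $G\ge1/\eta$ so that this is at most $\eta$.

Run epochs until rounds or items run short. Their blocks contain at least $(1-3\eta)|S|-O(1)$ items. In expectation, at most $4\eta T+O(1)$ items of $S$ go unconsumed, and no other item is shown. ∎

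## B Proof of Theorem 2

Constants in $O(\cdot)$ are independent of $\varepsilon$ and $T$. The notation $o(1)$ refers to $\varepsilon\to0$, and $o(T)$ to $T\to\infty$ at fixed $\varepsilon$. We take $\varepsilon$ small throughout.

### B.1 Accounting for the Loss

Define
$$D(s)=h(s^*)-s^*\Phi(s)-\varphi(s).$$
Then $D(s^*)=0$ and $D'(s)=(s-s^*)\varphi(s)$. So $D$ is bounded, is at least a constant times $\min\{1,(s-s^*)^2\}$, and equals $\frac f2(s-s^*)^2+O(|s-s^*|^3)$.

The optimality conditions give $r=\sum_i\rho_i^+\nu_i+\gamma h(s^*)$. Substituting $u_i=\rho_i-\gamma(c_i-s^*)$ and using (2), every policy satisfies
$$rT-\sum_iu_iN_i=\sum_i(\rho_i^+\nu_iT-\rho_iN_i)+\gamma\,\mathbb E\sum_t\big[D(s_t)+\varepsilon W_t\big]+\gamma\delta\,\mathbb EW_1.\tag{3}$$
Every term on the right is nonnegative. Choose $\omega>0$ such that $\rho_i\le-\gamma\omega$ for all ineligible types.

**Lemma 2.** *Let $V:\mathbb R\to\mathbb R$ be convex and differentiable, with $wV'(w)\ge-O(1)$ for $w\ge0$. For $w\ge0$, a cutoff $s$, $Y\sim\mathrm{Bernoulli}(\Phi(s))$ and a possibly random type $i$, put $w^+=w-h(s)+Y(s-c_i)$. Suppose that whenever $w^+\ge0$ almost surely,*
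$$D(s)+\varepsilon w+\omega\Pr(Y=1,\ i\text{ ineligible})+\mathbb EV(w^+)-V(w)\ge\kappa.\tag{4}$$
*Then $\Lambda(\varepsilon)\ge\gamma\kappa-O(\varepsilon)$.*

*Proof.* By (1) and convexity, the expectation of $V(W_{t+1})$ given rounds $1,\dots,t$ is at least
$$V(w^+/\delta)\ge V(w^+)+\tfrac\varepsilon\delta\,w^+V'(w^+)\ge V(w^+)-O(\varepsilon).$$
Sum (4) over rounds and apply (3). The potential telescopes, and it is bounded on $[0,h(B)/\varepsilon]$ independently of $T$. ∎

### B.2 Ledgers and Repairs

**Lemma 3.** *If the ledger in Algorithm 1 stays in $[0,h(-B)/(2\varepsilon)]$ on every path, then the user follows the announced cutoffs, and until the stop the ledger equals her balance.*

*Proof.* We have $\bar w\ge h(-B)(1-\delta^M)/\varepsilon\ge h(-B)/(2\varepsilon)$. So the final lottery is well defined and is worth exactly $W$. Now use backward induction. Refusing is worth $W-h(s)$, and accepting is worth $W-h(s)+s-C_t$. She therefore accepts when $C_t<s$, and her expected value is $W$. ∎

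Our ledgers will have $\varepsilon W=o(1)$ uniformly. Two kinds of *repair* keep them in range.

A **gift** shows an item with cutoff $s=c_i$. It lowers the balance by $h(c_i)-o(1)$, whatever the user does.

A **rescue** uses items of a fixed score $c<0$. Put $A=\sqrt{2\ln(1/\varepsilon)}$. The rescue starts from $W\ge2A$ and has a target at most $O(1)$ higher. It repeats the following until the target is reached:

- Show an item with cutoff $A$. Acceptance raises the balance by $|c|+o(1)$, because $h(A)-A\to0$.
- After a refusal, show nothing until the balance regains its previous value.

A refusal has probability $1-\Phi(A)\le\varepsilon$ and leaves at least a third of the balance. Each empty round divides the balance by $\delta$, so the pause lasts at most $\lceil(\ln3)/\varepsilon\rceil$ rounds. Only $O(1)$ acceptances are needed. Hence a rescue has expected length $O(1)$, keeps the balance positive, and overshoots its target by $O(1)$.

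Rounds outside repairs are *ordinary*. In drift calculations, an ordinary round or a whole repair counts as one step, and $\Delta$ denotes the change over a step. At fixed $\varepsilon$, all quantities summed over steps have bounded conditional second moments. Their sums therefore differ from the sums of their conditional means by $o(T)$, in $L^2$. A last, interrupted repair also contributes $o(T)$.

### B.3 One Type: The Loss Is Unavoidable

Here $c=\bar c$. Define
$$b=s^*-c=\frac{h(s^*)}p,\qquad\sigma^2=b^2p(1-p),\qquad a=\frac{\sigma^4}{2b^2f}.$$
The eligible type is marginal, so $\gamma=u/b$. Part (a) thus says $\Lambda\sim\gamma\alpha a^{1/3}\varepsilon^{2/3}$.

The increment $\xi=-h(s)+Y(s-c)$ has mean $\mu(s)=-c\Phi(s)-\varphi(s)$. This function is bounded, with $\mu(s^*)=0$ and $\mu'(s^*)=bf$. For $s$ near $s^*$, $\xi$ is bounded and $\mathbb E\xi^2=\sigma^2+O(|s-s^*|)$.

*The potential.* Fix $0<\alpha''<\alpha'<\alpha$. For $z>\alpha'-\alpha$, let
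$$g_0(z)=-\frac{\mathrm{Ai}'(z-\alpha')}{\mathrm{Ai}(z-\alpha')}.$$
Airy's equation gives $z+g_0'-g_0^2=\alpha'$. We use the classical facts that $\mathrm{Ai}>0>\mathrm{Ai}'$ on $[0,\infty)$ and that
$$(\ln\mathrm{Ai})''(z)=-\sum_j(z-z_j)^{-2},$$
where the sum is over the zeros $z_j\le-\alpha$ of $\mathrm{Ai}$. They show that $g_0'>0$, that $g_0'\to0$ at infinity, and that $g_0$ is eventually positive.

Choose $X>0$ such that $g_0\ge0$ and $g_0'\le\alpha'-\alpha''$ on $[X,\infty)$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[0,X]$ and has compact support in $(\alpha'-\alpha,\infty)$. Set $g(z)=g_0(0)+\int_0^z\zeta g_0'$. Then $g$ is nondecreasing and bounded on $\mathbb R$, with bounded derivatives, and
$$z+g'(z)-g(z)^2\ge\alpha''\qquad(z\ge0).\tag{5}$$
Indeed, $g=g_0$ on $[0,X]$. Beyond $X$ we have $0\le g\le g_0$, so the left side is at least $z-g_0^2=\alpha'-g_0'$.

Put
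$$\ell=(a/\varepsilon)^{1/3},\qquad V(w)=\frac{2a}{\sigma^2}\int_0^{w/\ell}g.$$
This function is convex, its $j$th derivative is $O(\ell^{-j})$ for $j=1,2,3$, and $wV'(w)\ge-O(1)$ for $w\ge0$.

*Checking (4).* Replacing an ineligible score by $c$ changes $V(w^+)$ by $O(1/\ell)$, which is less than $\omega$. It therefore suffices to bound
$$Q=D(s)+\varepsilon w+\mathbb EV(w+\xi)-V(w).$$
Let $d=\min\{1,|s-s^*|\}$. By convexity,
$$Q\ge D(s)+V'(w)\mu(s)\ge d^2/K-Kd/\ell$$
for a constant $K$. This exceeds $a\alpha/\ell^2$ when $d\ge K'/\ell$, for a large constant $K'$.

For smaller $d$, Taylor expansion with $z=w/\ell$ gives
$$\begin{aligned}Q&=\tfrac f2(s-s^*)^2+bf(s-s^*)V'(w)+\tfrac{\sigma^2}2V''(w)+\varepsilon w+O(\ell^{-3})\\&\ge-\tfrac{b^2f}2V'(w)^2+\tfrac{\sigma^2}2V''(w)+\varepsilon w-O(\varepsilon)\\&=\frac a{\ell^2}\big(z+g'(z)-g(z)^2\big)-O(\varepsilon).\end{aligned}$$
By (5) and Lemma 2, $\Lambda\ge\gamma\alpha''a^{1/3}\varepsilon^{2/3}-O(\varepsilon)$. Let $\alpha''\uparrow\alpha$.

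### B.4 One Type: The Loss Is Attained

Fix $X>0$ and $k>1$. Let $\psi$ be the positive principal Dirichlet eigenfunction of
$$-\psi''+z\psi=\alpha_X\psi\qquad\text{on }[0,X].$$
Its derivative is nonzero at both ends. Truncating $\mathrm{Ai}(z-\alpha)$ in the Rayleigh quotient shows that $\limsup_{X\to\infty}\alpha_X\le\alpha$. Put
$$a_k=\frac{ak^2}{2k-1},\qquad\ell=(a_k/\varepsilon)^{1/3},\qquad y=W-2A,\qquad\chi(y)=\ell\,\psi(y/\ell).$$
Then $\chi(y)$ is comparable to the distance from $y$ to $\{0,\ell X\}$, and $\chi^{(j)}=O(\ell^{1-j})$.

*The policy.* Let $y_0$ be a large constant, and start from $y=\ell X/2$. Use only the eligible type.

- If $y_0\le y\le\ell X-y_0$, use the cutoff $s$ near $s^*$ with $\mu(s)=k\sigma^2\chi'/\chi$. It exists because the right side is $O(1/y_0)$.
- If $y<y_0$, rescue to the target $y_0+1$.
- If $y>\ell X-y_0$, give gifts until $y\le\ell X-y_0-1$.

Ordinary increments are bounded independently of $y_0$. So for large $y_0$, every step starts and ends in $[y_0/2,\ell X-y_0/2]$, and Lemma 3 applies.

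*Drift.* We have $\varepsilon W=O(\ell^{-2})$ and $\chi=O(\ell)$. In an ordinary round, therefore,
$$\mathbb E\Delta y=k\sigma^2\frac{\chi'}\chi+O(\chi^{-2}),\qquad\mathbb E(\Delta y)^2=\sigma^2+O(\chi^{-1}),\qquad D(s)=ak^2\frac{\chi'^2}{\chi^2}+O(\chi^{-3}).$$
Let $V=-\ln\chi$ and $Z=1/\chi$. Their third derivatives are $O(\chi^{-3})$ and $O(\chi^{-4})$. Taylor expansion gives
$$\mathbb E\Delta V=-\frac{\sigma^2}2\Big[(2k-1)\frac{\chi'^2}{\chi^2}+\frac{\chi''}\chi\Big]+O(\chi^{-3}),\tag{6}$$
$$\mathbb E\Delta Z=-\frac{\sigma^2}{\chi^3}\Big[(k-1)\psi'^2+\tfrac12\psi\psi''+O(\chi^{-1})\Big].\tag{7}$$
Here $\psi$ is evaluated at $y/\ell$, and the implied constants do not depend on $y_0$.

Fix $y_0$ so large that the bracket in (7) exceeds a positive constant whenever $y/\ell$ lies in small fixed neighborhoods of $0$ and $X$. Elsewhere $\chi^{-3}=O(\varepsilon)$. Thus $\mathbb E\Delta Z\le-k_1\chi^{-3}+O(\varepsilon)$ for a constant $k_1>0$.

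Each repair moves $y$ away from the nearer endpoint by at least 1, and ends within $O(1)$ of that endpoint. So it lowers $V$, and it lowers $Z$ by at least a positive constant. Telescoping $Z$ yields
$$\mathbb E\sum_{\text{ordinary}}\chi^{-3}+\mathbb E[\text{number of repairs}]=O(\varepsilon T)+o(T).\tag{8}$$

Since $\chi''/\chi=(y/\ell-\alpha_X)/\ell^2$, equation (6) gives
$$D(s)+\varepsilon y+\frac{2a_k}{\sigma^2}\mathbb E\Delta V=\alpha_Xa_k^{1/3}\varepsilon^{2/3}+O(\chi^{-3}).$$
Sum this over ordinary rounds. Repairs lower $V$, so the terms in $\Delta V$ total at least $-o(T)$. By (8), the error terms and the repair rounds contribute $O(\varepsilon T)+o(T)$. If $\tau$ is the stopping round, we obtain
$$\mathbb E\sum_{t\le\tau}\big[D(s_t)+\varepsilon W_t\big]\le\big(\alpha_Xa_k^{1/3}\varepsilon^{2/3}+O(\varepsilon A)\big)T+o(T).$$

*The stock lasts.* For every $s$, we have $b(\Phi(s)-p)=\mu(s)-D(s)\le\mu(s)$. The balance is bounded and has conditional drift at least $\mu(s_t)$, so $\sum_{t\le\tau}\mu(s_t)\le o(T)$ in probability. Consumption is therefore at most $pT+o(T)$ in probability. By regularity this is less than the stock, so $\mathbb E(T-\tau)=o(T)$.

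The first sum in (3) vanishes for this policy. Hence
$$\Lambda\le\gamma\alpha_Xa_k^{1/3}\varepsilon^{2/3}+O(\varepsilon A).$$
Letting $k\downarrow1$ and $X\to\infty$ proves (a).

### B.5 Several Types: The Loss Is Unavoidable

By regularity, $\underline c<\bar c$. Let $\underline\xi=-h(s)+Y(s-\underline c)$. At $s=s^*$, it has mean $p(\bar c-\underline c)>0$ and is negative with positive probability. So the strictly convex function $\vartheta\mapsto\mathbb Ee^{-\vartheta\underline\xi}$ equals 1 at exactly one positive point, which is $\theta$.

Fix $\theta'>\theta$. There are $\eta\in(0,1)$ and a neighborhood of $s^*$ on which $\mathbb Ee^{-\theta'\underline\xi}\ge1+\eta$. Take $V(w)=k_0e^{-\theta'w}$. Choose $k_0>0$ so small that $k_0e^{2B\theta'}\le\omega$ and that $D\ge2k_0$ outside this neighborhood.

If no item or an eligible item is consumed, then $V(w^+)\ge V(w+\underline\xi)$. If an ineligible item is consumed, then $w+\underline\xi\ge w^+-2B\ge-2B$, so $\omega\ge V(w+\underline\xi)$. The left side of (4) is therefore at least
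$$D(s)+\varepsilon w+V(w)\big(\mathbb Ee^{-\theta'\underline\xi}-1\big)\ \ge\ \varepsilon w+\eta k_0e^{-\theta'w}\ \ge\ \frac\varepsilon{\theta'}\ln\frac1\varepsilon-O(\varepsilon).$$
Apply Lemma 2 and let $\theta'\downarrow\theta$.

### B.6 Several Types: The Loss Is Attained

Fix $0<\theta'<\theta$. Put $L=\ln(1/\varepsilon)/\theta'$ and $w^\circ=L+4A$, so that $w^\circ\sim L$.

*The stock.* A marginal type $j$ has $\partial_j\beta(x^*)=c_j-s^*=-u_j/\gamma\ne0$. Changing only $x_j^*$, by $O(\varepsilon L)$, gives a feasible $x$ with
$$\beta(x)=\varepsilon w^\circ,\qquad\sum_iu_ix_i=r-(\gamma+o(1))\,\varepsilon w^\circ.\tag{9}$$
Stock $\lfloor x_iT\rfloor$ items of each type, and take the reserve from the spare items of type $j$. Let $s=\Phi^{-1}(\sum_ix_i)=s^*+o(1)$. Call a stocked item *dull* if $c_i<\bar c$ and *appealing* if $c_i>\bar c$. By regularity, every stocked item is one or the other.

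*The policy.* Start from $W=w^\circ$ and act as follows.

| Balance | Action |
|---|---|
| $W>L^2$ | give an appealing item as a gift |
| $w^\circ\le W\le L^2$ | show an appealing item, with cutoff $s$ |
| $w^\circ-A\le W<w^\circ$ | show the highest-scoring dull item left, with cutoff $s$ |
| $3A\le W<w^\circ-A$ (the *low zone*) | show an item of score $\underline c$, with cutoff $s$ |
| $W<3A$ | rescue to $3A+1$, using items of score $\underline c$ |

Rescues start above $2A$, and $0\le W\le L^2+O(1)$ always, so Lemma 3 applies. We show that only $O(\varepsilon T)$ stocked items remain at the stopping round $\tau$. All counts below hold with probability tending to 1 as $T\to\infty$.

*Rescues are rare.* Let $Z_1=e^{-\theta'(W-3A)}$. In the low zone, $\mathbb E\Delta Z_1\le0$, because $\theta'<\theta$ and division by $\delta$ only raises the balance. Above the low zone, $Z_1\le\varepsilon$, so $\Delta Z_1=O(\varepsilon)$. A rescue lowers $Z_1$ by at least $1-e^{-\theta'}$. Telescoping shows that there are $O(\varepsilon T)$ rescues, and they occupy $O(\varepsilon T)$ rounds.

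*The balance stays near $w^\circ$.* An ordinary round with type $i$ has drift $p(\bar c-c_i)+o(1)$. So outside rescues, increments are bounded and the drift toward $w^\circ$ is bounded away from zero. For a small constant $\theta_0>0$, the function $Z_2=e^{\theta_0|W-w^\circ|}$ therefore satisfies $\mathbb E\Delta Z_2\le K-k_2Z_2$ in those rounds, with constants $K,k_2>0$. Rescues lower $Z_2$. Thus $\sum Z_2=O(T)$ over the rounds outside rescues. Among these rounds:

- $\sum|W_t-w^\circ|=O(T)$;
- $O(e^{-\theta_0A}T)$ lie in the low zone;
- $O(\varepsilon T)$ are gifts.

*Consumption is balanced.* All but $O(\varepsilon T)$ rounds up to $\tau$ use cutoff $s$, so
$$\sum_{t\le\tau}Y_t=\tau\sum_ix_i+O(\varepsilon T).\tag{10}$$
The ledger update can be written as
$$W_{t+1}-W_t=\varepsilon W_{t+1}-h(s_t)+Y_ts_t-Y_tc_{i_t}.$$
Sum it, replace $Y_ts_t$ by its conditional mean, and use (9):
$$\sum_{t\le\tau}Y_tc_{i_t}=\tau\big(\varepsilon w^\circ-\varphi(s)\big)+O(\varepsilon T)=\tau\sum_ic_ix_i+O(\varepsilon T).\tag{11}$$
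Let $\bar c_x=\bar c+o(1)$ be the mean score under $x$. The sum of $c_i-\bar c_x$ over the whole stock is $O(1)$. By (10) and (11), it is $O(\varepsilon T)$ over the consumed items, and hence also over the remaining items.

*Little remains.* There are three ways to stop.

1. **Time runs out.** By (10), $O(\varepsilon T)$ items remain.
2. **The dull or the appealing items run out.** The remaining values of $c_i-\bar c_x$ then share a sign and are bounded away from zero. Their sum is $O(\varepsilon T)$, so their number is too.
3. **The items of score $\underline c$ run out.** The low zone and the rescues used only $O(e^{-\theta_0A}+\varepsilon)T$ of them, which is less than their stock. So one was shown as the highest-scoring dull item left. All dull items are then gone, and case 2 applies.

By (9), expected enrichment is at least $\big(r-(\gamma+o(1))\varepsilon L-O(\varepsilon)\big)T-o(T)$. Letting $\theta'\uparrow\theta$ proves (b). ∎
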